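# Scale-equivariant robust mean estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the mean of $d$ features can be estimated from data with outliers by a procedure that does not depend on the units of the features. If each standardized feature has a bounded moment of some order above two and the fraction of outliers is small, the optimal error grows as $d^{1/4}$, and we attain it in polynomial time. Standardizing the data and then applying an optimal robust estimator gives $d^{1/2}$.

## 1 Introduction

Converting one column of a table from meters to feet converts its sample mean and leaves the other means alone. Modern robust estimators lack this property. When an $\epsilon$ fraction of the examples is corrupted, they estimate the mean $\mu$ of any distribution with covariance $\Sigma$ to within

$$\|\hat\mu-\mu\|^2\le C\epsilon\|\Sigma\|,\tag{1}$$

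with no dependence on the dimension [Diakonikolas et al., 2017, Steinhardt et al., 2018]. They do so by looking for directions of large variance, and which directions those are depends on the units.

For a table of ages, incomes and lab results there is no preferred choice of units. It is then natural to ask for an estimator that is *scale equivariant*, meaning that it commutes with every map $x_i\mapsto a_ix_i+b_i$ with $a_i>0$. Practical estimators obtain this by first standardizing each feature [Maronna and Zamar, 2002, Hubert et al., 2012]. The same need arises when one estimate is published for users who weight the features differently. We ask how much of (1) survives.

### 1.1 Adversarial Units

Standardization does not preserve (1). Let $d/2$ features be independent with unit variance, and let the others be copies of one further variable recorded on a tiny scale. Then $\|\Sigma\|=1$, but the correlation matrix has norm $d/2$. Applied to the standardized data, (1) bounds the squared error on the first group only by $O(\epsilon d)$. Treating every feature separately, say by a trimmed mean [Lugosi and Mendelson, 2021], also gives a bound linear in $d$.

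The closest earlier work is by Chen and Cherapanamjeri [2023], who require equivariance under all affine maps. For distributions with a finite covariance, they show that this multiplies the optimal error by about $\sqrt d$. Changes of units form a much smaller group, so one could hope that they cost nothing.

Dimension-free guarantees in all coordinate systems are available if *every* one-dimensional projection is well behaved. Examples are the Tukey median for Gaussian data [Donoho and Gasko, 1992] and estimators based on moment equivalence in all directions [Kothari et al., 2018, Lugosi and Mendelson, 2024]. That assumption fails whenever a linear relation among the features holds with rare exceptions. We constrain only the individual features.

Estimation in other norms has also been studied [Depersin and Lecué, 2022, Aden-Ali et al., 2026], with the norm fixed in advance. To our knowledge, under assumptions on individual features the optimal error of a scale-equivariant estimator was open, with nothing known between a constant and $\sqrt d$.

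### 1.2 Contributions

We settle this question up to constant factors when outliers are sufficiently rare. Let $\delta$ be the accuracy, in standard deviations, to which a single feature can be estimated, and suppose $100\delta^2\le\epsilon\le d\delta^2$. The optimal squared error is then

$$\Theta\big(\delta\sqrt{\epsilon d}\big)\,\|\Sigma\|.$$

This is the geometric mean of (1) and the feature-by-feature bound $d\delta^2\|\Sigma\|$. For features of bounded kurtosis, the error is $\Theta(\epsilon^{5/8}d^{1/4})\|\Sigma\|^{1/2}$. Our estimator runs in polynomial time and uses $O(d\log d/\epsilon)$ examples.

We also find the whole trade-off between well scaled and badly scaled data. The estimator has a parameter $1\le K\le\sqrt{d\delta^2/\epsilon}$. For every equivariant estimator, some value of $K$ does as well up to a constant, at every ratio of feature variances.

| Estimator | Equal variances | Arbitrary variances |
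|---|---|---|
| Trimmed mean of each feature | $O(d\delta^2)$ | $O(d\delta^2)$ |
| Standardize, then apply (1) | $O(\epsilon)$ | $\Omega(d\delta^2)$, by Theorem 3 |
| This paper | $\Theta(K\epsilon)$ | $\Theta(d\delta^2/K)$ |

Table 1: Worst-case squared error divided by $\|\Sigma\|$.

Some assumption on the features is necessary: with finite variance alone, the optimal squared error is $\Theta(\epsilon d)\|\Sigma\|$. Finally, even for bounded data without outliers, no equivariant estimator attains the sub-Gaussian rate of Lugosi and Mendelson [2019] at high confidence.

## 2 Notation

Examples are indexed by $t\le n$ and features by $i\le d$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\operatorname{clip}_a$ for projection onto $[-a,a]$. The letters $C,c$ denote positive absolute constants.

A distribution has mean $\mu$, covariance $\Sigma$ and variances $\sigma_i^2>0$. For weights $w\ge0$, put

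$$\|x\|_w^2=\sum_iw_ix_i^2,\qquad \Sigma_w=\operatorname{diag}(w)^{1/2}\,\Sigma\,\operatorname{diag}(w)^{1/2}.$$

Fix $k\in[2,\infty]$, $L\ge2$ and $0<\epsilon\le1/400$. The class $\mathcal P$ consists of the distributions on $\mathbb R^d$ with

$$\big(\mathbb E|X_i-\mu_i|^k\big)^{1/k}\le L\sigma_i\quad\text{for every }i,\tag{2}$$

where $k=\infty$ means the essential supremum. Dependence among features is arbitrary. Define

$$\delta=L\epsilon^{1-1/k},\qquad H=d\delta^2/\epsilon,\qquad \eta=2\epsilon,\qquad \Delta=52\delta.$$

We call the tails *light* if $\delta^2\le\epsilon/100$ and *heavy* if $\delta^2\ge16\epsilon$. For fixed $k>2$ and $L$, they are light for all small $\epsilon$. The class of all distributions with finite positive variances ($k=2$, $L=4$) is heavy.

## 3 The algorithm

Different groups of features may suggest different sets of outliers. The estimator therefore works with a mixture of explanations of the data, each covering only some of the features.

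Let $z_{ti}$ be the standardized data. For each feature $i$ introduce vectors $u_i,v_i$ and $u_{ti},v_{ti}$ for $t\le n$, and write

$$r_{ti}=z_{ti}(u_i-u_{ti})-(v_i-v_{ti}).$$

The variables of our program are the Gram matrices of these $2n+2$ vectors, one for each $i$, and one symmetric $n\times n$ matrix $G$. The set $\mathcal F(\lambda)$ is defined by requiring, for all $i$, all $\theta\in\mathbb R^n$ and all $a,b\in\mathbb R$,

$$\begin{aligned}
&\|u_i\|^2\le1,\qquad\|v_i\|^2\le1,\qquad\operatorname{tr}G\le\eta n,&&\text{(F1)}\\
&\Big\|\sum_t\theta_tu_{ti}\Big\|^2\le\theta^\top G\theta,&&\text{(F2)}\\
&\sum_t\|av_{ti}+bu_{ti}\|^2\le\eta n\,\|av_i+bu_i\|^2,&&\text{(F3)}\\
&\sum_i\Big\|\sum_t\theta_tr_{ti}\Big\|^2\le\lambda n\|\theta\|^2,&&\text{(F4)}\\
&\sum_i\Big\|\sum_tr_{ti}\Big\|^2\le\lambda\eta n^2.&&\text{(F5)}
\end{aligned}$$

These are linear matrix inequalities in the Gram matrices, $G$ and $\lambda$.

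In a single explanation the vectors are scalars. There $u_i^2$ is the extent to which feature $i$ is covered, and $v_i/u_i$ is its proposed mean. The pair $(u_{ti},v_{ti})$ equals $(u_i,v_i)$ if example $t$ is declared an outlier, and is zero otherwise. Constraint (F2) expresses that the features share their outliers, and (F4) that the remaining data have small covariance. Relaxing a search for outliers to a semidefinite program follows Hopkins and Li [2018] and Kothari et al. [2018]. Here the feature weights are unknowns too.

---

**Algorithm 1** EquivariantMean$(\epsilon,\delta,K)$

1. For each $i$:
   - (a) Delete the $\lfloor\eta n\rfloor$ smallest and $\lfloor\eta n\rfloor$ largest values of feature $i$. Let $m_i$ and $s_i^2$ be the empirical mean and variance of the rest.
   - (b) For every $t$, set $z_{ti}=\operatorname{clip}_n\big((x_{ti}-m_i)/s_i\big)$, or $z_{ti}=0$ if $s_i=0$.
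2. Minimize $\lambda$, to within $1/2$, over the points of $\mathcal F(\lambda)$ with $\|u_i\|^2\ge1/2$ for all $i$. Set
$$\tilde\nu_i=\operatorname{clip}_\Delta\big(\langle v_i,u_i\rangle/\|u_i\|^2\big).$$
3. Maximize $\sum_i\log(1+K\|u_i\|^2)$, to within $1/2$, over $\mathcal F(1)$. With this new solution set
$$\hat\nu_i=\frac{\tilde\nu_i+K\langle v_i,u_i\rangle}{1+K\|u_i\|^2}.$$
4. Return $\hat\mu_i=m_i+s_i\hat\nu_i$.

---

Step 2 computes a pilot estimate that covers all features at once. Step 3 spreads a budget of $K$ explanations over the features, with the logarithm favoring features that are not yet covered. A feature that remains uncovered falls back on the pilot.

**Proposition 1.** *With a deterministic solver, Algorithm 1 is scale equivariant. If $\eta n\ge1$ and $1\le K\le d$, it takes $\operatorname{poly}(n,d)$ operations on real numbers.*

Proofs are in the appendix.

## 4 The Hidden Units Setting

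We analyze a game in which the units that matter are concealed from the estimator. An adversary who fixes a hidden scaling of the features was introduced for online linear prediction by Ross et al. [2013].

1. The adversary chooses $P\in\mathcal P$ and weights $w>0$, and reveals neither.
2. A sample of size $n$ is drawn from $P$. The adversary inspects it and replaces at most $\epsilon n$ examples.
3. The estimator $T$, which may be randomized, outputs $\hat\mu$ and suffers the loss $\|\hat\mu-\mu\|_w^2/\|\Sigma_w\|$.

### 4.1 Competing against an Estimator that Knows the Units

An estimator told $w$ would have loss $O(\epsilon)$ by (1). We measure how far $w$ is from standardization by

$$\kappa(P,w)=\frac{\max_iw_i\sigma_i^2}{\min_iw_i\sigma_i^2}.$$

For $\kappa\in[1,\infty]$, let $R_T(\kappa)$ be the infimum of all $\rho$ such that the loss is at most $\rho$ with probability at least $0.9$ against every adversary with $\kappa(P,w)\le\kappa$. It is nondecreasing in $\kappa$.

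If $T$ is equivariant, multiplying feature $i$ by $\sqrt{w_i}$ reduces the game to $w=\mathbf 1$, because $\mathcal P$ is closed under rescaling. In that case $R_T(\kappa)$ is exactly the worst-case value of $\|\hat\mu-\mu\|^2/\|\Sigma\|$, at confidence $0.9$, over distributions whose variances differ by a factor of at most $\kappa$. Our upper bounds use equivariant estimators, and our lower bounds hold for all estimators.

## 5 Analysis

We first study the convex program on a fixed data set, for one weighting and then for all weightings at once. We then treat random samples, and end with lower bounds.

### 5.1 One Weighting

Fix any $z$, any set $S$ of at least $(1-\eta)n$ examples, and any $\nu\in\mathbb R^d$ with $\|\nu\|_\infty\le\Delta\le1$. Later $S$ will be a set of clean examples and $\nu$ the standardized mean. Let $Y$ be the $n\times d$ matrix with entries $y_{ti}=z_{ti}-\nu_i$ for $t\in S$ and $y_{ti}=0$ otherwise. For a diagonal matrix $D$ with entries $D_i\ge0$, define

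$$\Lambda(D)=\max\left\{\max_iD_i,\ \frac{\|YDY^\top\|}{n},\ \frac{\mathbf 1^\top YDY^\top\mathbf 1}{\eta n^2}\right\}.$$

This is an empirical version of $\|\Sigma_w\|$. It is monotone in $D$ and homogeneous of degree one.

The true explanation is feasible under every weighting.

**Lemma 1.** *If $\max_iD_i\le1$, then $\mathcal F(\Lambda(D))$ contains a point with $\|u_i\|^2=D_i$ for all $i$.*

Conversely, every feasible point agrees with the truth on the features it covers, even if it declares the wrong outliers.

**Lemma 2.** *For every point of $\mathcal F(\lambda)$ and every $D$,*

$$\sum_iD_i\|v_i-\nu_iu_i\|^2\le32\eta\big(\Lambda(D)+\lambda\max_iD_i\big).$$

Taking $D=I$ controls the pilot.

**Lemma 3.** *We have $\|\tilde\nu-\nu\|^2\le192\,\eta\,\Lambda(I)$ and $\|\tilde\nu-\nu\|_\infty\le2\Delta$.*

### 5.2 All Weightings

Lemma 2 says nothing about uncovered features. The objective in step 3 ensures that no admissible weighting puts much mass on them. The argument is the one relating D-optimal and G-optimal designs [Kiefer and Wolfowitz, 1960].

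**Lemma 4.** *If $\Lambda(D)=1$, the solution of step 3 satisfies*

$$\sum_i\frac{D_i}{1+K\|u_i\|^2}\le\frac{4d}{K}.$$

Thus the $K$ explanations cost $O(\eta)$ each, and an uncovered mass of $O(d/K)$ costs $O(\Delta^2)$ per unit.

**Theorem 1.** *For every $D\ne0$, with $\operatorname{cond}(D)=\max_iD_i/\min_iD_i\in[1,\infty]$,*

$$\sum_iD_i(\hat\nu_i-\nu_i)^2\le\Lambda(D)\left(64K\eta+\min\left\{192\,\eta\operatorname{cond}(D),\ \frac{16\Delta^2d}{K}\right\}\right).$$

### 5.3 Random Samples

Two standard truncation arguments supply $\nu$ and $S$.

**Lemma 5.** *Suppose (2) holds with some $k\ge2$ and $L\ge1$ for which $\delta^2\le\epsilon$. With probability at least $1-5de^{-cn\delta^2}$, for every corruption and every $i$, we have $|m_i-\mu_i|\le26\delta\sigma_i$. If $\delta^2\le\epsilon/100$, then on the same event $\sigma_i/2\le s_i\le2\sigma_i$.*

**Lemma 6.** *With probability at least $1-5de^{-cn\epsilon/d}$, every corruption leaves a set $S$ of at least $(1-\eta)n$ examples such that, for all $w\ge0$,*

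$$\sum_{t\in S}(x_t-\mu)(x_t-\mu)^\top\preceq2n\Sigma,\qquad\Big\|\sum_{t\in S}(x_t-\mu)\Big\|_w^2\le6\epsilon n^2\|\Sigma_w\|.$$

The resulting guarantee is described by

$$\Psi_K(\kappa)=\epsilon\big(K+\min\{\kappa,\ H/K\}\big).$$

**Theorem 2.** *Let the tails be light, $H\ge1$, $1\le K\le\sqrt H$ and $\tau\in(0,1)$. If $P\in\mathcal P$ and $n\ge C(d/\epsilon)\log(2d/\tau)$, then with probability at least $1-\tau$, for every corruption and simultaneously for all nonzero $w\ge0$, Algorithm 1 satisfies*

$$\|\hat\mu-\mu\|_w^2\le C\,\Psi_K\big(\kappa(P,w)\big)\,\|\Sigma_w\|.$$

*For $K=\sqrt H$ the right side is at most $2C\delta\sqrt{\epsilon d}\,\|\Sigma_w\|$.*

Features of weight zero need not follow any model.

**Corollary 1.** *Take the parameters of Theorem 2 with $K=\sqrt H$. Suppose the columns in an unknown set $J$ form an $\epsilon$-corrupted sample from a distribution on $\mathbb R^J$ satisfying (2), with mean $\mu_J$ and covariance $\Sigma_J$. Whatever the other columns contain, with probability at least $1-\tau$,*

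$$\|\hat\mu_J-\mu_J\|^2\le C\delta\sqrt{\epsilon d}\,\|\Sigma_J\|.$$

### 5.4 Lower Bounds

Like Chen and Cherapanamjeri [2023], we use distributions that differ in whether a rare event occurs. Condition (2) prevents such an event from dominating any single feature, so we spread it over a block.

Fix an integer $1\le\ell\le d$. Split the features into $N=\lfloor d/\ell\rfloor$ blocks of size $\ell$ and at most one smaller block. Let $Q$ be the law of

$$X_i=\xi_i+hB_j\qquad\text{for }i\text{ in block }j,\tag{3}$$

where $h>0$, the $\xi_i$ are uniform signs, the $B_j$ are Bernoulli$(p)$, and all are independent.

#### 5.4.1 With Outliers

Take $p=\epsilon/10$. If the hidden weights concentrate on block $j$, the examples with $B_j=1$ may be outliers, and the estimator has to discount them. It does not know $j$, so it has to do this in every block. If the sample was clean, the $N$ resulting biases add up.

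**Lemma 7.** *Suppose $Q\in\mathcal P$ and $\max\{1,h^2p\ell\}\le\kappa$. For every $n$ and every estimator $T$,*

$$R_T(\kappa)\ge\frac{\ell h^2p^2}{8}\qquad\text{or}\qquad R_T(1)\ge\frac{dh^2p^2}{16(1+h^2p\ell)}.$$

Varying the block size gives the converse of Theorem 2.

**Theorem 3.** *Let the tails be light and $H\ge1$. For every $n$ and every estimator $T$ there is a $K\in[1,\sqrt H]$ such that*

$$R_T(\kappa)\ge c\,\Psi_K(\kappa)\qquad\text{for all }\kappa\in[1,\infty].$$

*In particular, $R_T(1)\,R_T(\infty)\ge c^2\epsilon d\delta^2$.*

So an estimator with the optimal loss $O(\epsilon)$ on standardized data has loss $\Omega(d\delta^2)$ in other units. Extreme units are not needed to force the fourth-root rate: every estimator has loss $\Omega(\delta\sqrt{\epsilon d})$ already at $\kappa=\sqrt H$.

**Corollary 2.** *For $n\ge C(d/\epsilon+\delta^{-2})\log(2d)$, up to absolute constants,*

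$$\inf_TR_T(\infty)\asymp\begin{cases}\min\{d\delta^2,\ \delta\sqrt{\epsilon d}\}&\text{if the tails are light,}\\ \epsilon d&\text{if the tails are heavy.}\end{cases}$$

*Both rates are attained by equivariant estimators in polynomial time.*

#### 5.4.2 Without Outliers

When $w$ is known, the estimator of Lugosi and Mendelson [2019] has loss $O(d/n+\alpha)$ with probability $1-e^{-\alpha n}$, for any small constant $\alpha$. Hidden units rule this out.

**Theorem 4.** *Let $d\ge3$, $0<\alpha\le1$ and $p=\alpha/(10\log d)$, with $\alpha n\ge7$ and $pd\ge1$. Suppose that for every $P\in\mathcal P$ and $w>0$, the loss of $T$ on an uncorrupted sample is at most $\rho$ with probability at least $1-e^{-\alpha n}$. Then $\rho\ge p^{3/2}\sqrt d/256$. This holds even for $k=\infty$ and $L=2$.*

## 6 Summary

For features with light tails, independence from units costs a factor of order $d^{1/4}$ in robust mean estimation. A convex program attains this rate, and varying its one parameter matches every equivariant estimator up to constants.

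Two gaps remain. We locate the transition from $d^{1/4}$ to $d^{1/2}$ only within the window $1/100<\delta^2/\epsilon<16$, and we do not claim that the sample size in Theorem 2 is optimal.

## Appendix

### Proof of Proposition 1

The map $x_{ti}\mapsto a_ix_{ti}+b_i$ sends $m_i$ to $a_im_i+b_i$ and $s_i$ to $a_is_i$, and leaves $z$ unchanged. Steps 2 and 3 see the data only through $z$. Hence the output is equivariant.

For the running time we exhibit interior points. Given $0<\omega\le3/4$, take the $2n+2$ vectors of each feature to be orthogonal, with

$$\|u_i\|^2=\|v_i\|^2=\omega,\qquad\|u_{ti}\|^2=\|v_{ti}\|^2=\omega\eta/2,\qquad G=\tfrac34\eta I.$$

The Gram matrices are positive definite and (F1)–(F3) are strict. Since $|z_{ti}|\le n$, we have $\|r_{ti}\|^2\le2n^2\omega$. By Cauchy–Schwarz, (F4) and (F5) hold with a factor of two to spare for $\lambda=4n^2d\omega/\eta$.

For step 2 take $\omega=3/4$ and add the bound $\lambda\le6n^2d/\eta$, which does not change the optimum. For step 3 take $\omega=\eta/(4n^2d)$.

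All slacks are inverse polynomial and all coefficients are polynomially bounded. So each feasible set contains a known ball of inverse polynomial radius. By (F1)–(F3), it lies in a ball of polynomial radius. The constraints have polynomial-time separation oracles. The objectives are linear and concave respectively, with polynomial Lipschitz constants. Under these conditions the ellipsoid method returns a feasible point within $1/2$ of the optimum in polynomial time [Grötschel et al., 1988]. ∎

### Proof of Lemma 1

Let $o\in\{0,1\}^n$ be the indicator of the complement of $S$. Use the scalars

$$u_i=\sqrt{D_i},\qquad v_i=\nu_iu_i,\qquad u_{ti}=o_tu_i,\qquad v_{ti}=o_tv_i,$$

and let $G=oo^\top$. Constraints (F1)–(F3) follow from $D_i\le1$, $|\nu_i|\le1$ and $\sum_to_t\le\eta n$. Moreover $r_{ti}=\sqrt{D_i}\,y_{ti}$. The left sides of (F4) and (F5) are therefore $\theta^\top YDY^\top\theta$ and $\mathbf 1^\top YDY^\top\mathbf 1$, and both constraints hold with $\lambda=\Lambda(D)$. ∎

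### Proof of Lemma 2

Put $e_i=v_i-\nu_iu_i$ and $e_{ti}=v_{ti}-\nu_iu_{ti}$. For $t\in S$,

$$r_{ti}=y_{ti}(u_i-u_{ti})-e_i+e_{ti}.$$

Summing over $S$ gives

$$|S|e_i-\sum_{t\in S}e_{ti}=\Big(\sum_ty_{ti}\Big)u_i-\sum_ty_{ti}u_{ti}-\sum_tr_{ti}+\sum_{t\notin S}r_{ti}.\tag{4}$$

By Cauchy–Schwarz and (F3), $\|\sum_{t\in S}e_{ti}\|\le n\sqrt\eta\,\|e_i\|$. So the left side of (4) has norm at least $(1-\eta-\sqrt\eta)n\|e_i\|\ge n\|e_i\|/2$.

We bound the four terms on the right. By (F1),

$$\sum_iD_i\Big(\sum_ty_{ti}\Big)^2\|u_i\|^2\le\mathbf 1^\top YDY^\top\mathbf 1\le\eta n^2\Lambda(D).$$

Constraint (F2) implies $G\succeq0$. Applying it to the columns of $Y$ gives

$$\sum_iD_i\Big\|\sum_ty_{ti}u_{ti}\Big\|^2\le\operatorname{tr}(GYDY^\top)\le\operatorname{tr}(G)\,\|YDY^\top\|\le\eta n^2\Lambda(D).$$

By (F5), and by (F4) with $\theta$ the indicator of the complement of $S$, both of

$$\sum_iD_i\Big\|\sum_tr_{ti}\Big\|^2\qquad\text{and}\qquad\sum_iD_i\Big\|\sum_{t\notin S}r_{ti}\Big\|^2$$

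are at most $\lambda\eta n^2\max_iD_i$. The squared norm of a sum of four vectors is at most four times the sum of their squared norms. Hence

$$\frac{n^2}4\sum_iD_i\|e_i\|^2\le8\eta n^2\big(\Lambda(D)+\lambda\max_iD_i\big).\qquad∎$$

### Proof of Lemma 3

By Lemma 1, the value $\Lambda(I)\ge1$ is feasible in step 2. So the solution found has $\lambda\le2\Lambda(I)$. Lemma 2 then gives $\sum_i\|e_i\|^2\le96\eta\Lambda(I)$, where $e_i=v_i-\nu_iu_i$. Also

$$\left(\frac{\langle v_i,u_i\rangle}{\|u_i\|^2}-\nu_i\right)^2=\frac{\langle e_i,u_i\rangle^2}{\|u_i\|^4}\le2\|e_i\|^2.$$

Since $\nu_i\in[-\Delta,\Delta]$, clipping does not increase the error and makes it at most $2\Delta$. ∎

### Proof of Lemma 4

Let $g_i=(1+KD_i)/(1+K\|u_i\|^2)$. Form the convex combination of the solution of step 3 and the point of Lemma 1, with weights $d/(d+1)$ and $1/(d+1)$. It lies in $\mathcal F(1)$, so its objective exceeds that of the solution by at most $1/2$. Therefore

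$$e^{1/2}\ge\prod_i\frac{d+g_i}{d+1}=\Big(1+\frac1d\Big)^{-d}\prod_i\Big(1+\frac{g_i}d\Big)\ge\frac1e\Big(1+\frac1d\sum_ig_i\Big).$$

Thus $\sum_ig_i\le(e^{3/2}-1)d\le4d$. Finally, $KD_i/(1+K\|u_i\|^2)\le g_i$. ∎

### Proof of Theorem 1

By homogeneity, assume $\Lambda(D)=1$. With $u_i,v_i$ from step 3 and $e_i=v_i-\nu_iu_i$, Cauchy–Schwarz gives

$$(\hat\nu_i-\nu_i)^2=\left(\frac{(\tilde\nu_i-\nu_i)+K\langle e_i,u_i\rangle}{1+K\|u_i\|^2}\right)^2\le\frac{(\tilde\nu_i-\nu_i)^2+K\|e_i\|^2}{1+K\|u_i\|^2}.$$

Multiply by $D_i$ and sum. By Lemma 2 with $\lambda=1$, the terms involving $e_i$ contribute at most $64K\eta$.

The other terms can be bounded in two ways. Lemma 4 and the second part of Lemma 3 give $16\Delta^2d/K$. The first part of Lemma 3 gives $192\eta\Lambda(I)\max_iD_i$, and $\Lambda(I)\le1/\min_iD_i$ by monotonicity. ∎

### Proof of Lemma 5

Fix a feature, and by equivariance assume $\mu_i=0$ and $\sigma_i=1$. Let $Z_t$ be its values before corruption. Put $M=2\delta/\epsilon=2L\epsilon^{-1/k}$ and $V_t=Z_t\mathbf 1\{|Z_t|\le M\}$. For $j=0,1,2$,

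$$\mathbb E\big[|Z|^j\mathbf 1\{|Z|>M\}\big]\le M^j(L/M)^k\le M^j\epsilon/4,$$

and the left side is zero if $k=\infty$. Hence $\Pr(|Z|>M)\le\epsilon/4$, $|\mathbb EV|\le\delta/2$ and $1-\delta^2/\epsilon\le\mathbb EV^2\le1$.

We have $\operatorname{Var}V\le1$, $M\delta\le2$ and $\operatorname{Var}V^2\le M^2\le4/\epsilon$. Three applications of Bernstein's inequality show that, with probability at least $1-5e^{-cn\delta^2}$,

$$\#\{t:|Z_t|>M\}\le\epsilon n,\qquad\Big|\frac1n\sum_tV_t\Big|\le\delta,\qquad\Big|\frac1n\sum_tV_t^2-\mathbb EV^2\Big|\le\frac14.$$

Let $q=\lfloor2\epsilon n\rfloor$. On this event the observed value differs from $V_t$ for at most $q$ indices. So every value that survives trimming lies in $[-M,M]$.

Let $\bar x_t$ be the observed value if it survives, and zero otherwise. Then $\bar x_t\ne V_t$ for at most $3q\le6\epsilon n$ indices, which gives

$$\Big|\frac1n\sum_t\bar x_t\Big|\le\delta+12\epsilon M=25\delta,\qquad\Big|\frac1n\sum_t\bar x_t^2-1\Big|\le\frac14+\frac{\delta^2}\epsilon+6\epsilon M^2=\frac14+\frac{25\delta^2}\epsilon.$$

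Since $1\le n/(n-2q)\le1/0.99$, we get $|m_i|\le26\delta$. If $\delta^2\le\epsilon/100$, then $\delta\le1/200$ and $|m_i|\le0.13$, so

$$s_i^2=\frac1{n-2q}\sum_t\bar x_t^2-m_i^2\in[0.48,\,1.52].$$

A union bound over the features finishes the proof. ∎

### Proof of Lemma 6

We use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. Let $A_t$ be independent centered $d_1\times d_2$ matrices with $\|A_t\|\le b$. If $\sum_t\mathbb EA_tA_t^\top$ and $\sum_t\mathbb EA_t^\top A_t$ have norm at most $v$, then

$$\Pr\Big(\Big\|\sum_tA_t\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

Write the examples before corruption as $\mu+\Sigma^{1/2}Z_t$, with $\mathbb EZ=0$ and $\mathbb EZZ^\top\preceq I$. Let $V_t=Z_t\mathbf 1\{\|Z_t\|^2\le4d/\epsilon\}$. By Markov's inequality, truncation has probability at most $\epsilon/4$. Cauchy–Schwarz then gives $\|\mathbb EV\|\le\sqrt\epsilon/2$.

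Apply a Chernoff bound to the number of truncations, and the Bernstein inequality twice:

- to $V_tV_t^\top-\mathbb EVV^\top$, with $(b,v,x)=(4d/\epsilon,\ 4nd/\epsilon,\ n)$;
- to $V_t-\mathbb EV$, with $(b,v,x)=(4\sqrt{d/\epsilon},\ nd,\ n\sqrt\epsilon/2)$.

With probability at least $1-5de^{-cn\epsilon/d}$, at most $\epsilon n$ examples are truncated, $\sum_tV_tV_t^\top\preceq2nI$, and $\|\sum_tV_t\|\le n\sqrt\epsilon$.

Let $S$ consist of the examples that are neither truncated nor replaced. The size bound and the first inequality follow at once. The sum of $V_t$ over the replaced examples has norm at most $\sqrt{\epsilon n\cdot2n}$, so $\|\sum_{t\in S}Z_t\|\le(1+\sqrt2)n\sqrt\epsilon$. The second inequality follows from $\|\Sigma^{1/2}x\|_w^2\le\|\Sigma_w\|\,\|x\|^2$. ∎

### Proof of Theorem 2 and Corollary 1

Since $H\ge1$, we have $\delta^2\ge\epsilon/d$. So the events of Lemmas 5 and 6 both hold with probability at least $1-\tau$. Take $S$ from Lemma 6, and let $\nu_i=(\mu_i-m_i)/s_i$. Then $|\nu_i|\le52\delta=\Delta\le1$.

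For $t\in S$, Lemma 6 gives $|x_{ti}-\mu_i|\le\sqrt{2n}\,\sigma_i$. Hence $|x_{ti}-m_i|/s_i\le2\sqrt{2n}+1\le n$. These entries are not clipped, and $y_{ti}=(x_{ti}-\mu_i)/s_i$.

Given $w$, put $D_i=w_is_i^2$, so that $\|\hat\mu-\mu\|_w^2=\sum_iD_i(\hat\nu_i-\nu_i)^2$. By Lemmas 5 and 6, the three terms defining $\Lambda(D)$ are at most $4\|\Sigma_w\|$, $2\|\Sigma_w\|$ and $3\|\Sigma_w\|$. Also $\operatorname{cond}(D)\le16\kappa(P,w)$ and $\Delta^2d=52^2\epsilon H$. Theorem 1 now gives Theorem 2.

For Corollary 1, apply Lemmas 5 and 6 to the columns in $J$ only. On $J$ define $\nu_i$ as above and let $D_i=s_i^2$. Elsewhere let $\nu_i=D_i=0$. Then $\Lambda(D)\le4\|\Sigma_J\|$ regardless of the other columns, and Theorem 1 applies. ∎

### Proof of Lemma 7

By monotonicity we may assume $\kappa<\infty$. Put $\beta=hp$ and $\gamma=h^2p(1-p)$. Under $Q$, every feature has mean $\beta$ and variance $1+\gamma$, and the covariance has norm $1+\gamma\ell$. Suppose $R_T(\kappa)<\ell\beta^2/8$, and write $T^{(j)}$ for the part of the output in block $j\le N$.

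Let $P_j$ be $Q$ conditioned on $B_j=0$. Each of its marginals is a marginal of $Q$ or a uniform sign, so $P_j\in\mathcal P$. Give weight $1$ to block $j$ and weight $1/(\kappa(1+\gamma))$ to all other features. Then $\kappa(P_j,w)\le\kappa$ and

$$\|\Sigma_w\|\le\max\{1,(1+\gamma\ell)/\kappa\}\le2.$$

Given a sample from $P_j$, the adversary marks each example independently with probability $p$. If at most $\epsilon n$ are marked, it adds $h$ to block $j$ of the marked examples. By Markov's inequality this happens with probability at least $0.9$, so the result is within total variation $0.1$ of $Q^n$.

Block $j$ has mean zero under $P_j$. Hence on a sample from $Q$, with probability at least $0.8$,

$$\|T^{(j)}\|^2\le\ell\beta^2/4,\qquad\text{and therefore}\qquad\|T^{(j)}-\beta\mathbf 1\|^2\ge\ell\beta^2/4.$$

By Markov's inequality, with probability at least $0.6$ this holds for at least half of the $N$ blocks. Since $N\ell\ge d/2$, the squared error is then at least $d\beta^2/16$. The adversary who chooses $Q$, $w=\mathbf 1$ and no corruption has $\kappa(Q,w)=1$. This gives the second alternative. ∎

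### Proof of Theorem 3

Take $h=\delta/(2\epsilon)=\frac L2\epsilon^{-1/k}$. The $L^k$ norm of $B_j-p$ is at most $p^{1/k}$. So the left side of (2) is at most $1+L/2\le L\sigma_i$, and $Q\in\mathcal P$. Note that $hp=\delta/20$ and $h^2p=\delta^2/(40\epsilon)$.

For $1\le x\le\min\{\kappa,H\}$, let $\ell=\lfloor x\epsilon/\delta^2\rfloor$. Then $x\epsilon/(2\delta^2)\le\ell\le d$ and $h^2p\ell\le x/40$. With $c_1=1/12800$, Lemma 7 gives

$$R_T(\kappa)\ge c_1\epsilon x\qquad\text{or}\qquad R_T(1)\ge c_1\epsilon H/x.\tag{5}$$

The case $\kappa=x=1$ shows that $R_T(1)\ge c_1\epsilon$. Define

$$K=\min\big\{2R_T(1)/(c_1\epsilon),\ \sqrt H\big\}\ge1.$$

For every $\kappa$ we have $R_T(\kappa)\ge R_T(1)\ge c_1\epsilon K/2$. If $K=\sqrt H$ this suffices, because $\Psi_K(\kappa)\le2\epsilon K$.

Otherwise take $x=\min\{\kappa,H/K\}$ in (5). The second alternative would give $R_T(1)\ge c_1\epsilon K=2R_T(1)$, which is impossible. So $R_T(\kappa)\ge c_1\epsilon x$.

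In both cases $R_T(\kappa)\ge(c_1/4)\Psi_K(\kappa)$. The last claim follows from $\Psi_K(1)\Psi_K(\infty)\ge\epsilon^2H$. ∎

### Proof of Corollary 2

*Light tails, $H\ge1$.* Apply Theorems 2 and 3, noting that $\min_K\Psi_K(\infty)=2\epsilon\sqrt H=2\delta\sqrt{\epsilon d}$.

*Light tails, $H<1$.* By Lemma 5, the vector $m$ of trimmed means satisfies

$$\|m-\mu\|_w^2\le26^2\delta^2\sum_iw_i\sigma_i^2\le26^2d\delta^2\|\Sigma_w\|.$$

For the lower bound, use Lemma 7 with $h=\delta/(2\epsilon)$, $\ell=d$ and $\kappa=1$. Either alternative gives $R_T(1)\ge c_1d\delta^2$.

*Heavy tails.* Every distribution in $\mathcal P$ satisfies (2) with $k=2$ and $L=1$. With those values, Lemma 5 bounds the loss of $m$ by $26^2\epsilon d$.

For the lower bound take $\ell=1$ and let $h\to\infty$. The left side of (2) divided by $\sigma_i$ is at most

$$\frac{1+hp^{1/k}}{h\sqrt{p(1-p)}}\ \longrightarrow\ \frac{p^{1/k-1/2}}{\sqrt{1-p}}<4\epsilon^{1/k-1/2}\le L,$$

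where the last inequality restates $\delta^2\ge16\epsilon$. So $Q\in\mathcal P$ for all large $h$. If $R_T(\infty)$ is finite, the first alternative of Lemma 7 fails for large $h$. The second then gives $R_T(1)\ge dp/16=\epsilon d/160$ in the limit. ∎

### Proof of Theorem 4

Use (3) with the stated $p$, with $h=1$ and with $\ell=\lceil\sqrt{d/p}\,\rceil\le d$. Let $P_j$ be the same law, except that $B_j$ is Bernoulli$(p/d)$. Under $Q$ and under each $P_j$, every feature is within $2$ of its mean and has variance at least $1$. So all these laws lie in $\mathcal P$. For $P_j$, use weight $1$ on block $j$ and $1/(2d)$ elsewhere, which gives $\|\Sigma_w\|\le2$.

If $\rho>\ell p^2/32$ we are done. Otherwise the event

$$E_j=\big\{\|T^{(j)}-(p/d)\mathbf 1\|^2>\ell p^2/16\big\}$$

has probability at most $e^{-\alpha n}$ under $P_j^n$. We have $\mathrm{KL}(Q^n\|P_j^n)\le np\log d=\alpha n/10$. The data processing inequality gives

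$$Q^n(E_j)\le\frac{\alpha n/10+\log2}{\alpha n}\le0.2.$$

Outside $E_j$, the triangle inequality gives $\|T^{(j)}-p\mathbf 1\|^2\ge\ell p^2/16$. As in Lemma 7, the squared error under $Q$ is then at least $dp^2/64$ with probability at least $0.6$. The covariance of $Q$ has norm at most $1+p\ell\le4\sqrt{pd}$. Hence $\rho\ge p^{3/2}\sqrt d/256$. ∎
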